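# Optimal noise for location privacy on roads and other regions of zero area

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of a location-based service can hide her position by adding random noise to it. ElSalamouny and Gambs showed that, under ε-geo-indistinguishability, the planar Laplace noise is the best choice for every increasing loss, provided that the user's region has nonzero area. Roads, railways and trails have zero area, and we ask what happens there. For an arbitrary region and a given loss, we give a necessary and sufficient condition for the planar Laplace noise to be optimal. It is optimal for all increasing losses exactly when the short chords of the region approach every direction. We then solve the problem for connected regions. Such a region matters only through one angle $\alpha$. The planar Laplace noise is optimal unless the region is a Lipschitz graph, and for Lipschitz graphs we construct the optimum from one scalar differential equation. On a nearly straight road the least mean squared error is $(2+(6\alpha)^{2/3}(1+o(1)))/\epsilon^2$. The planar Laplace noise has error $6/\epsilon^2$, and the error of the $K$-norm noise of the sensitivity hull tends to $4/\epsilon^2$.

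## 1 Introduction

A location-based service (LBS) answers a request according to the position that the user reports. To protect that position, her device may report a randomly displaced point. The notion of ε-geo-indistinguishability [2] prescribes how much randomness is needed: moving the user by a distance $d$ may change the probability of any outcome by a factor of at most $e^{\epsilon d}$.

The simplest mechanisms, called *symmetric* in [1], draw the displacement from one fixed distribution. Their expected loss does not depend on the user's prior, so it makes sense to ask for the best noise for a region $X$. ElSalamouny and Gambs [1] found that the answer is the planar Laplace noise whenever $X$ has nonzero area, whatever the shape of $X$ and the increasing loss. The reason is that a noise which is private on a small disk is already private on the whole plane.

A passenger on a train is confined to a set of zero area, and this reasoning no longer applies. If the track is straight, it suffices to add noise along the track, which divides the mean squared error by three. If the track bends even slightly, every private noise must spread over the whole plane. It is then unclear whether anything can be saved, and which features of the track matter.

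In this work we determine exactly which regions make the planar Laplace noise optimal, and we find the optimal noise for every connected region.

**Main contributions.**

- For any region and any increasing loss, we characterize the optimality of the planar Laplace function by a transport condition (Theorem 1). On a disconnected set of streets, optimality can hold up to a sharp threshold on $\epsilon$ and fail beyond it.
- We prove that the planar Laplace function is optimal for all increasing losses if and only if the short chords of the region approach every direction (Theorem 2). This replaces the area hypothesis of [1] by a necessary and sufficient one.
- We show that the privacy constraints of a connected region depend on a single angle $\alpha\in[0,\pi/2]$ (Theorem 3). One junction or one loop gives $\alpha=\pi/2$, and then nothing can be saved.
- For every angle and every increasing loss we construct the optimal noise (Theorem 4). When $0<\alpha<\pi/2$, it is not circular and it depends on the loss.
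- We compute the cost of a small bend. For the loss $r^p$ with $p>1$, it is of order $\alpha^{2/3}$ (Theorem 5).

**Outline of the paper.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats arbitrary regions. Section 5 reduces connected regions to an angle, and Section 6 constructs their optimal noise. Section 7 studies nearly straight roads, and Section 8 concludes.

## 2 Related work

Geo-indistinguishability and the planar Laplace noise are due to Andrés et al. [2]. Koufogiannis, Han and Pappas [3] proved by duality that Laplace noises minimize the mean squared error among additive noises, for privacy on the whole space in the $\ell_1$ or $\ell_2$ norm. The closest result to ours is [1, Theorem 9], which covers all increasing losses and regions of nonzero area. Its proof compares radial profiles after a reduction to circular noise functions. That reduction fails on curves.

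When only some displacements have to be hidden, the standard recipe is the $K$-norm noise of Hardt and Talwar [4], with $K$ the convex hull of these displacements. Xiao and Xiong [5] used it for locations, and Awan and Slavković [6] showed that the hull is the best choice among $K$-norm mechanisms. Staircase noises are optimal for ordinary differential privacy when the loss is a function of the sensitivity norm [7, 8]. In our problem a curve induces a non-Euclidean norm while the loss remains Euclidean, and the hull noise turns out to be suboptimal.

Other approaches change the problem. Takagi et al. [9] replace the Euclidean distance on a road network by the shortest-path distance, which weakens the guarantee. Non-symmetric mechanisms can be optimized for a prior by linear programming [10] or improved by remapping [11], and on an interval the remapped Laplace mechanism is optimal for all priors [12]. We keep the Euclidean guarantee and the symmetric mechanisms of [1].

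We borrow three ideas from other areas: the universal chord theorem of Lévy and Hopf [13], Kantorovich duality [14], and the balancing of mass along transport rays in Monge's problem [15].

## 3 Preliminaries

We identify points with vectors and write $e_\theta=(\cos\theta,\sin\theta)$. A *region* is any set $X\subseteq\mathbb R^2$ with at least two points. Its *chords* are the elements of $V_X=\{x-x':x,x'\in X\}$.

### 3.1 Symmetric mechanisms

A symmetric mechanism reports $x+Y$, where $Y$ has a fixed *noise distribution* $P$. By [1, Theorem 1], it satisfies ε-geo-indistinguishability on $X$ if and only if

$$P(S)\le e^{\epsilon|u|}P(S+u)\qquad\text{for all Borel sets }S\text{ and all }u\in V_X.\tag{1}$$

We then call $P$ *private on $X$*. A density of $P$ is a *noise function*. We choose the unit of length so that $\epsilon=1$, except where $\epsilon$ is written. The planar Laplace function is then $e^{-|v|}/2\pi$.

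### 3.2 Loss functions

The expected loss of $P$ is $\Psi(P)=\mathbf E\,L(|Y|)$. Throughout, an *increasing loss* is a nondecreasing function $L:[0,\infty)\to[0,\infty)$, not constant on $(0,\infty)$, for which the second of the integrals

$$\lambda_0=\int_0^\infty L(t)e^{-t}\,dt,\qquad \lambda_1=\int_0^\infty L(t)\,te^{-t}\,dt$$

is finite. The threshold losses $\mathbf 1\{r>t\}$, $t>0$, are included. The numbers $\lambda_0$ and $\lambda_1$ are the expected losses of the one-dimensional and planar Laplace noises, and $\lambda_0<\lambda_1<\sup L$.

A private distribution is *optimal* if it minimizes $\Psi$ among all private distributions. In Theorems 1 and 2 we compare noise functions only, as in [1].

### 3.3 Tools

For $0<\alpha\le\pi/2$ we use the norm

$$\|v\|_\alpha=\max\{|v|,\ |v_2|/\sin\alpha\}.$$

It equals $|v|$ exactly on the vectors within angle $\alpha$ of the horizontal axis.

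We also use *Chebyshev's integral inequality*. Let $\mu$ be a probability measure with a positive density on $(0,\infty)$, and let $F,G\ge0$ be nondecreasing and integrable. Then $\int FG\,d\mu\ge\int F\,d\mu\int G\,d\mu$, and the inequality is strict unless $F$ or $G$ is constant almost everywhere.

## 4 Noise functions on arbitrary regions

### 4.1 The induced distinguishability

Constraint (1) can be chained, so it also restricts displacements that are not chords.

**Definition 1 (Induced distinguishability).** For $v\in\mathbb R^2$ let

$$N(v)=\lim_{\delta\to0}\ \inf\Big\{\sum_i|u_i|:\ u_1,\dots,u_n\in V_X,\ \Big|v-\sum_iu_i\Big|<\delta\Big\}\in[0,\infty].$$

Let $T_X=\{v:N(v)=|v|\}$. Let $D_X$ be the set of limits of $u_k/|u_k|$, where the $u_k$ are nonzero chords tending to $0$.

The function $N$ is even, subadditive and lower semicontinuous. It satisfies $N(v)\ge|v|$, with equality on chords. The sets $T_X$ and $D_X$ are closed. For compact $X$, the set $D_X$ consists of the paratingent directions of Bouligand.

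**Lemma 1 (Constraints induced by a region).**

1. $P$ is private on $X$ if and only if $P(S)\le e^{N(u)}P(S+u)$ for all Borel $S$ and all $u$ with $N(u)<\infty$.
2. If $f$ is a private noise function, then $f(w)\le e^{N(v-w)}f(v)$ for all $v,w$ outside a fixed null set with $N(v-w)<\infty$.
3. If $N$ is a norm, the private distributions are exactly those with a density $e^{-\psi}$ such that $|\psi(v)-\psi(w)|\le N(v-w)$ for all $v,w$.
4. $N(te)=t$ for all $e\in D_X$ and $t\ge0$.

*Proof.* (1) If $u=\sum u_i$ is a sum of chords, iterating (1) gives

$$\int\chi(v)\,dP(v)\le e^{\sum|u_i|}\int\chi(v-u)\,dP(v)$$

for every continuous, compactly supported $\chi\ge0$. This inequality passes to limits, and then to Borel sets by regularity. The converse holds because $N(u)=|u|$ on chords.

(2) Apply the first part to small disks and use the Lebesgue differentiation theorem, as in [1, Theorem 2].

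(3) If $S$ is null, then $\int P(S+u)\,du=0$ by Fubini's theorem, so $P(S)=0$ by the first part. Hence $P$ has a density $f$. By the second part, $f$ is positive and $-\ln f$ is 1-Lipschitz for $N$ outside a null set. It therefore extends to such a function on the plane. The converse follows by integration.

(4) Take chords $u_k\to0$ whose directions tend to $e$, and repeat $u_k$ exactly $\lfloor t/|u_k|\rfloor$ times. ∎

### 4.2 Optimality of the planar Laplace function

Given a loss $L$, consider the two measures

$$d\mu_\pm(v)=(L(|v|)-\lambda_1)_\pm\,e^{-|v|}\,dv.$$

They have the same finite positive mass. One would like to move probability from $\mu_+$, where the loss is above average, to $\mu_-$. The next theorem says exactly when privacy forbids any gain of this kind.

**Theorem 1 (Optimality for a given loss).** The planar Laplace function is optimal among the noise functions private on $X$ if and only if $\mu_-$ and $\mu_+$ have a coupling concentrated on the pairs $(w,v)$ such that $w$ lies on the segment $[0,v]$ and $v-w\in T_X$.

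*Proof.* Put $\Delta(w,v)=N(v-w)+|w|-|v|$. This function is nonnegative and lower semicontinuous, and it satisfies the triangle inequality. It vanishes exactly on the pairs in the statement.

Suppose that the coupling exists. Let $f$ be a private noise function and put $g(v)=f(v)e^{|v|}$. Both marginals are absolutely continuous, so Lemma 1(2) gives $g(w)\le g(v)$ for almost every coupled pair. Hence

$$\Psi(f)-\lambda_1=\int g\,d\mu_+-\int g\,d\mu_-\ge0.$$

Suppose now that no such coupling exists. For a bounded nonnegative lower semicontinuous cost, the least transport cost is attained, and it equals the supremum of the dual problem over bounded continuous functions [14, Theorems 4.1 and 5.10]. For the cost $\min(\Delta,1)$, this value is therefore positive. So there are bounded continuous $\xi,\zeta$ with

$$\zeta(v)-\xi(w)\le\min(\Delta(w,v),1),\qquad \int\zeta\,d\mu_+>\int\xi\,d\mu_-.$$

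Let $G(v)=\inf_w\{\xi(w)+\min(\Delta(w,v),1)\}$. It is Borel, because the infimum over each closed disk is lower semicontinuous in $v$. Moreover $\zeta\le G\le\xi$ and $G(v)-G(w)\le\Delta(w,v)$.

For $0<\kappa\le1$ put $\psi_\kappa(v)=|v|+\kappa G(v)$. Then

$$\psi_\kappa(v)-\psi_\kappa(w)\le(1-\kappa)(|v|-|w|)+\kappa N(v-w)\le N(v-w),$$

so the normalization of $e^{-\psi_\kappa}$ is private on $X$. Finally,

$$\int(L(|v|)-\lambda_1)e^{-\psi_\kappa(v)}\,dv=-\kappa\int G\,d(\mu_+-\mu_-)+O(\kappa^2),$$

which is negative for small $\kappa$. ∎

If optimality is required for all losses at once, the criterion becomes purely geometric.

**Theorem 2 (Optimality for all losses).** For any region $X$, the following are equivalent.

- (a) $D_X$ is the whole unit circle.
- (b) $T_X=\mathbb R^2$.
- (c) Every distribution that is private on $X$ is private on $\mathbb R^2$.
- (d) For every increasing loss, the planar Laplace function is optimal among the noise functions private on $X$.

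*Proof.* Lemma 1 gives (a)⇒(b)⇒(c). For (c)⇒(d), apply Theorem 1 to the region $\mathbb R^2$. On every ray from the origin $\mu_-$ and $\mu_+$ have equal mass, and $\mu_-$ lies closer to the origin. So they can be coupled ray by ray.

Assume (d), and apply Theorem 1 to the loss $\mathbf 1\{r>t\}$. Almost every $v$ with $|v|>t$ is then within distance $t$ of $T_X$. Since $t>0$ is arbitrary and $T_X$ is closed, (b) follows.

Finally, suppose that (a) fails. After a rotation, the vertical direction is not in $D_X$. There are then $\delta>0$ and $0<\alpha<\pi/2$ such that all chords shorter than $\delta$ lie within angle $\alpha$ of the horizontal axis. The function $\min(\|v\|_\alpha,\delta)$ is continuous and subadditive, and it is at most $|u|$ on every chord $u$. It is therefore at most $N$. It exceeds $|v|$ on short vertical vectors, so (b) fails. ∎

When these conditions hold, every private distribution has a density by Lemma 1(3). The planar Laplace noise is then optimal among all distributions.

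A measurable region of positive area satisfies (a), because $V_X$ contains a neighborhood of $0$ by Steinhaus's theorem. This includes nowhere dense regions, which do not contain the disk used in the proof of [1, Proposition 1]. Area is far from necessary: the countable compact set $\{0\}\cup\{e_k/k:k\ge1\}$ also satisfies (a).

### 4.3 A threshold in the privacy parameter

For a single loss, the planar Laplace function can be optimal although (c) fails.

**Proposition 1 (Two interrupted junctions).** Let $X_1=([-2b,2b]\times\{0\})\cup(\{0\}\times[b,2b])$, a T-junction with a gap $b>0$. Let $X_2$ be a copy of $X_1$ turned by a right angle and placed at distance more than $4b$ from $X_1$. For $X=X_1\cup X_2$ and $L(r)=r$, the planar Laplace function is optimal among private noise functions if and only if $\epsilon b\le\sqrt2$.

*Proof.* Rescale so that $\epsilon=1$. The chords include all $u$ with $b\le|u|_\infty\le2b$. Taking integer multiples shows that $T_X$ contains all $v$ with $|v|_\infty\ge b$. Every chord with $|u|_\infty<b$ is parallel to an axis. So if $v$ is off the axes and $|v|_\infty<b$, then

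$$N(v)\ge\min\Big\{|v_1|+|v_2|,\ \min_{|u|_\infty\ge b}(|u|+|v-u|)\Big\}>|v|.$$

Here $\lambda_1=2$. Suppose that $b>\sqrt2$. Then the vectors near the diagonals with length slightly above $2$ have no admissible partner in Theorem 1, and they have positive $\mu_+$-measure.

Suppose that $b\le\sqrt2$, so that $T_X$ contains every vector of length at least $2$. Put $F(r)=r^2e^{-r}$. On each ray, $\mu_-$ has mass $F(2)-F(r)$ beyond $r\in[0,2]$, and $\mu_+$ has mass $F(r+2)$ beyond $r+2$. The monotone coupling thus moves every point by at least $2$ provided that $F(r)+F(r+2)\ge F(2)$ on $[0,2]$. This inequality reads $(r+2)^2+e^2r^2\ge4e^r$. It holds because $(e^r-1-r)/r^2$ is increasing, which gives $4e^r\le4+4r+(e^2-3)r^2$ on $[0,2]$. ∎

## 5 Noise distributions on connected regions

We call a region *connected* if any two of its points lie in a compact connected subset of it. This covers all path-connected sets and all compact connected sets. We use the following classical result.

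**Universal chord theorem** (Hopf [13]). If $u$ is a chord of a compact connected subset of the plane, then so is $u/n$ for every integer $n\ge1$.

**Theorem 3 (The angle of a connected region).** Let $X$ be a connected region. There is $\alpha\in[0,\pi/2]$ such that, after a rotation, the closure of the set of chord directions and the set $D_X$ are both equal to $\{\pm e_\theta:|\theta|\le\alpha\}$. Moreover:

- if $\alpha>0$, then $N=\|\cdot\|_\alpha$;
- if $\alpha=0$, then $N(v)=|v|$ on the horizontal axis and $N=\infty$ elsewhere;
- $\alpha<\pi/2$ if and only if, in some orthonormal coordinates, $X$ is the graph of a Lipschitz function on an interval.

*Proof.* We first show that the chord directions, taken up to sign, form a connected subset of the projective line. Otherwise there are two directions that no chord takes and that separate two chord directions. Let $p,q$ be linear forms with these two directions as kernels. Both are injective on $X$, and there are chords $u,u'$ with

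$$p(u)q(u)>0>p(u')q(u').$$

The four endpoints of $u$ and $u'$ lie in a compact connected set $Z\subseteq X$. The form $p$ maps $Z$ homeomorphically onto an interval. On this interval $q\circ(p|_Z)^{-1}$ is continuous and injective, hence strictly monotone. So $pq$ has constant sign on the nonzero chords of $Z$, a contradiction.

The closure of the chord directions is therefore a point, an arc or the whole projective line. Let $2\alpha$ be its length, and center it on the horizontal axis. By the universal chord theorem, every chord direction belongs to $D_X$. Since $D_X$ is closed, the two sets coincide.

By Lemma 1(4), $N(v)=|v|$ within angle $\alpha$ of the horizontal axis. This settles the cases $\alpha=0$ and $\alpha=\pi/2$. For the other angles, each remaining vector has the form $\pm(ae_\alpha+a'e_{\pi-\alpha})$ with $a,a'>0$ and $a+a'=|v_2|/\sin\alpha$. Thus $N\le\|\cdot\|_\alpha$. The reverse inequality holds because $\|\cdot\|_\alpha$ is a norm that agrees with $|\cdot|$ on chords.

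If $\alpha<\pi/2$, all chords have slope at most $\tan\alpha$ in absolute value, and the horizontal projection of $X$ is an interval. So $X$ is a Lipschitz graph. Conversely, the chords of a Lipschitz graph omit an open set of directions. ∎

We call $\alpha$ the *angle* of $X$. A circular arc turning through $2\alpha\le\pi$ has angle $\alpha$, and a right-angled street corner has angle $\pi/4$. A connected network with a junction or a loop is not homeomorphic to an interval, so its angle is $\pi/2$. Lengths and curvatures play no role.

**Other distinguishability functions.** The $\ell$-privacy of [1] replaces $\epsilon|u|$ in (1) by $\ell(|u|)$. Suppose that $\ell(d)\ge\epsilon d$ for all $d$ and that $\ell(d)/d\to\epsilon$ as $d\to0$. Chaining $n$ copies of the chord $u/n$ and letting $n\to\infty$ shows that, for noise distributions on a connected region, $\ell$-privacy is equivalent to (1). The results below therefore cover every convex $\ell$ with $\ell(0)=0$ and $\ell'(0)=\epsilon>0$.

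## 6 Optimal noise functions on connected regions

Fix $0<\alpha<\pi/2$ and put $s=\sin\alpha$. The planar Laplace function decays at the largest permitted rate along rays from the origin, and all these rays have the same average loss. We look for a noise function with the same two properties, whose rays start from different points of the vertical axis.

### 6.1 Balancing the rays

For $y\ge0$ and $0\le\theta\le\alpha$ define

$$A(y,\theta)=\int_0^\infty L(|(0,y)+te_\theta|)\,e^{-t}\,dt,\qquad B(y,\theta)=\int_0^\infty L(|(0,y)+te_\theta|)\,te^{-t}\,dt,$$

$$C(y)=\int_0^\infty A(y+ms,\alpha)\,e^{-m}\,dm.$$

The length $|(0,y)+te_\theta|$ is nondecreasing in $y$ and $\theta$, strictly increasing in $t$, and lies between $\max(y,t)$ and $y+t$. Hence $A$, $B$ and $C$ are nondecreasing in each variable, and

$$L(y)\le A(y,\theta)\le e^y\lambda_0,\qquad \lambda_1\le B(y,\theta)\le e^y\lambda_1,\qquad L(y)\le C(y)\le e^y\lambda_1.\tag{2}$$

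Since $L$ has at most countably many jumps, all three functions are continuous by dominated convergence.

**Lemma 2 (Balanced rays).** There are $\eta>0$ and a $C^1$ function $y:[0,\alpha]\to[0,\eta]$ with $y(0)=0$ and $y(\alpha)=\eta$ for which the following holds. The number $\lambda=C(\eta)$ satisfies $A(\eta,\alpha)<\lambda<\lambda_1$, and

$$y'(\theta)\cos\theta=\frac{B(y(\theta),\theta)-\lambda}{\lambda-A(y(\theta),\theta)}>0\qquad(0\le\theta\le\alpha).\tag{3}$$

*Proof.* For independent standard exponential variables $m$ and $t$, we have

$$C(0)\le\mathbf E\,L(ms+t)<\mathbf E\,L(m+t)=\lambda_1.$$

The second inequality is strict because $s<1$ and $L$ has a point of increase in $(0,\infty)$. Also $C(y)\to\sup L>\lambda_1$ as $y\to\infty$. So there is a least $\eta_1>0$ with $C(\eta_1)=\lambda_1$.

For $0\le\eta\le\eta_1$ we have $A(\eta,\alpha)<C(\eta)$. Otherwise $A(\cdot,\alpha)$ would equal $C(\eta)$ on $[\eta,\infty)$, and (2) would give $\sup L\le C(\eta)\le\lambda_1$.

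For $z\ge0$, write $\bar z=\min(z,\eta)$ and put

$$F(z,\theta,\eta)=\frac{B(\bar z,\theta)-C(\eta)}{(C(\eta)-A(\bar z,\theta))\cos\theta}.$$

By compactness, the denominator is bounded away from $0$ for $\theta\in[0,\alpha]$ and $\eta\in[0,\eta_1]$. So $F$ is continuous and $0\le F\le M$ for some $M$.

Consider the pairs $(y,\eta)$ in which $\eta\in[0,\eta_1]$ and $y$ is a nondecreasing $M$-Lipschitz function on $[0,\alpha]$ with $y(0)=0$. They form a compact convex subset of $C[0,\alpha]\times\mathbb R$. The map

$$(y,\eta)\longmapsto\Big(\theta\mapsto\int_0^\theta F(y(\omega),\omega,\eta)\,d\omega,\ \ \min(y(\alpha),\eta_1)\Big)$$

sends this set continuously into itself. By Schauder's theorem it has a fixed point $(y,\eta)$.

Suppose that $\eta=\eta_1$. By (2), the numerator of $F$ is then at most $(e^{\bar z}-1)\lambda_1$. So $y'\le M'y$ for some constant $M'$, and Grönwall's inequality gives $y\equiv0$. This contradicts $\eta=\min(y(\alpha),\eta_1)$.

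Therefore $\eta=y(\alpha)<\eta_1$ and $C(\eta)<\lambda_1$. It follows that $F>0$, that $\eta>0$, and that the truncation is inactive along $y$. ∎

### 6.2 The optimal noise

Take $y,\eta,\lambda$ from Lemma 2, and put

$$c(\theta)=y'(\theta)\cos\theta,\qquad H(\theta)=\int_0^\theta y(\omega)\cos\omega\,d\omega,\qquad h(\theta)=y(\theta)\sin\theta-H(\theta).$$

Define

$$\varphi(v)=\max\Big\{\max_{0\le\theta\le\alpha}\big(|v_1|\cos\theta+|v_2|\sin\theta-H(\theta)\big),\ \ h(\alpha)+\frac{|v_2|-\eta}{s}\Big\}.\tag{4}$$

**Theorem 4 (Optimal noise for connected regions).** Let $X$ be a connected region with angle $\alpha$, in the coordinates of Theorem 3, and let $L$ be an increasing loss.

1. If $\alpha=0$, the one-dimensional Laplace noise on the horizontal axis is optimal, with expected loss $\lambda_0$.
2. If $\alpha=\pi/2$, the planar Laplace noise is optimal, with expected loss $\lambda_1$.
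3. If $0<\alpha<\pi/2$, the distribution with density proportional to $e^{-\varphi}$ is the only optimal one. Its expected loss is $\lambda=C(\eta)<\lambda_1$.

*Proof.* For $\alpha=0$, the stated noise is private. The first coordinate of any private noise is private on the line. By the one-dimensional version of Lemma 1(3), its density is $e^{-|x|}g(x)$, where $g$ is nondecreasing in $|x|$ on each half-line. Chebyshev's inequality and $|v|\ge|v_1|$ give $\Psi\ge\lambda_0$. The case $\alpha=\pi/2$ follows from Theorems 2 and 3 and Lemma 1(3).

Now let $0<\alpha<\pi/2$. Each function in the maximum (4) is 1-Lipschitz for $\|\cdot\|_\alpha$, so $\varphi$ is too. Both $\varphi$ and the loss are invariant under reflection in either axis. We may therefore compute in the quadrant $v_1>0$, $v_2\ge0$, and treat the other quadrants in the same way.

*Coordinates.* For fixed $v_1>0$, the function $y(\theta)+v_1\tan\theta$ is strictly increasing in $\theta$. The quadrant is thus the disjoint union of two parts:

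- the *fan* of points $(0,y(\theta))+te_\theta$, with $0\le\theta\le\alpha$ and $t>0$, where $dv=(c(\theta)+t)\,dt\,d\theta$;
- the *wedge* of points $(0,\eta+ms)+te_\alpha$, with $m,t>0$, where $dv=s\cos\alpha\,dt\,dm$.

We claim that

$$\varphi=h(\theta)+t\ \text{ on the fan},\qquad \varphi=h(\alpha)+m+t\ \text{ on the wedge}.\tag{5}$$

The function $\omega\mapsto y(\theta)\sin\omega-H(\omega)$ has derivative $(y(\theta)-y(\omega))\cos\omega$. Its maximum is therefore $h(\theta)$, attained at $\omega=\theta$. Since $h'=y'\sin\theta$, we also have

$$h(\alpha)-h(\theta)\le s(\eta-y(\theta))\le(\eta-y(\theta))/s.$$

Hence $\varphi(0,y(\theta))=h(\theta)$. The Lipschitz property now gives both upper bounds in (5), because $\|te_\theta\|_\alpha=t$ and $\|(0,ms)\|_\alpha=m$. The lower bounds come from the term indexed by $\theta$ and from the last term of (4), respectively.

*Expected loss.* By (5), $e^{-\varphi}$ is integrable, so its normalization is private by Theorem 3 and Lemma 1(3). On the ray $\theta$ of the fan, $t$ has density proportional to $(c(\theta)+t)e^{-t}$. The average loss on this ray is $(cA+B)/(c+1)$, which equals $\lambda$ by (3). On the wedge, $m$ and $t$ are independent standard exponential variables, so the average loss is $C(\eta)=\lambda$. The expected loss is therefore $\lambda$.

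*Optimality.* Any private distribution has a density $f=e^{-\psi}$ with $\psi$ 1-Lipschitz for $\|\cdot\|_\alpha$. Put $g=fe^{\varphi}$. By (5), $g$ is nondecreasing in $t$ on the fan, and in both $m$ and $t$ on the wedge. The loss is nondecreasing in $t$. Chebyshev's inequality gives, on almost every ray of the fan,

$$\int_0^\infty Lg\,(c+t)e^{-t}\,dt\ge\lambda\int_0^\infty g\,(c+t)e^{-t}\,dt.\tag{6}$$

On the wedge, let $\bar g(m)=\int_0^\infty g\,e^{-t}\,dt$, which is finite and nondecreasing. Applying the inequality first in $t$ and then in $m$ gives

$$\iint Lg\,e^{-m-t}\,dt\,dm\ \ge\ \int A(\eta+ms,\alpha)\,\bar g(m)\,e^{-m}\,dm\ \ge\ \lambda\int\bar g(m)\,e^{-m}\,dm.\tag{7}$$

Multiply (6) by $e^{-h(\theta)}$ and integrate over $\theta$. Multiply (7) by $s\cos\alpha\,e^{-h(\alpha)}$. Adding these contributions over the four quadrants yields $\Psi(f)\ge\lambda$.

*Equality.* Suppose that $\Psi(f)=\lambda$. The loss is not almost everywhere constant on any ray with $A<\lambda$, since it would then equal $\sup L$ there. So equality in (6) makes $g$ constant on almost every ray of the fan, and on all of them by continuity.

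The function $A(\eta+ms,\alpha)$ is below its mean $\lambda$ for small $m$. Equality in the second step of (7) thus makes $\bar g$ constant. As $g$ is continuous and nondecreasing in $m$, it does not depend on $m$. Equality in the first step, for small $m$, then makes $g$ constant on the wedge.

Consider finally a point of the fan with $0<\theta<\alpha$ at which $\psi$ and $\varphi$ are differentiable. Both have derivative $1$ in the direction $e_\theta$, and at most $1$ in all nearby directions. So both gradients equal $e_\theta$. The Lipschitz function $\ln g=\varphi-\psi$ therefore has zero gradient almost everywhere, and it is constant. ∎

The proof also gives a sampling procedure. Choose the wedge with weight $s\cos\alpha\,e^{-h(\alpha)}$, or a ray of the fan with weight $(1+c(\theta))e^{-h(\theta)}d\theta$. In the wedge, draw two exponential variables. On a ray, draw $t$ as one exponential variable with probability $c/(1+c)$, and as a sum of two otherwise. Then give the two coordinates independent random signs.

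The main feature of [1, Theorem 9] is that one noise serves all losses. Among connected regions, this happens only at the two extreme angles.

**Corollary 1 (Independence of the loss).** A connected region admits a noise distribution that is optimal for all increasing losses if and only if its angle is $0$ or $\pi/2$.

*Proof.* Sufficiency is part of Theorem 4. Let $0<\alpha<\pi/2$. The optimal density determines $\eta$, because along the positive vertical axis $\varphi$ has slope at most $s$ below $\eta$ and slope $1/s$ above it. For the loss $\mathbf 1\{r>t\}$, the inequality $C(\eta)<\lambda_1<1$ forces $0<\eta<t$. No single $\eta$ satisfies this for all $t>0$. ∎

## 7 A case study: nearly straight roads

We now take $L(r)=r^p$ with $p\ge1$, so that $\lambda_0=\Gamma(p+1)$ and $\lambda_1=(p+1)\lambda_0$. For general $\epsilon$, all expected losses are divided by $\epsilon^p$. When $p=2$, the construction becomes

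$$y'\cos\theta=\frac{y^2+4y\sin\theta+6-\lambda}{\lambda-y^2-2y\sin\theta-2},\qquad y(0)=0,\qquad \lambda=2+(y(\alpha)+2\sin\alpha)^2.$$

### 7.1 The cost of a small bend

**Theorem 5 (Cost of a small bend).** Let $\lambda(\alpha)$ be the least expected loss on a connected region of angle $\alpha$. As $\alpha\to0$,

$$\lambda(\alpha)-\lambda_0\sim\begin{cases}\dfrac p2\,\Gamma(p-1)\,\big(3p(p-1)\alpha\big)^{2/3}&\text{if }p>1,\\[2mm] \dfrac12\big(3\alpha^2\ln(1/\alpha)\big)^{1/3}&\text{if }p=1.\end{cases}$$

*Proof.* Since $\eta^p\le C(\eta)<\lambda_1$, the number $\eta$ stays bounded. Let

$$a(y)=A(y,0)=\int_0^\infty(y^2+t^2)^{p/2}e^{-t}\,dt.$$

Uniformly for $0\le y\le\eta$ and $0\le\theta\le\alpha$, we have

$$A(y,\theta)=a(y)+O(\alpha),\qquad B(y,\theta)=B(y,0)+O(\alpha),\qquad \lambda=a(\eta)+O(\alpha).$$

Using $y$ as the variable in (3) gives

$$\alpha=\int_0^\eta\frac{\lambda-A}{B-\lambda}\cos\theta\,dy.$$

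The denominator is bounded above, so $\int_0^\eta(a(\eta)-a(y))\,dy=O(\alpha)$. As $a$ is strictly increasing, $\eta\to0$. Hence $B-\lambda\to\lambda_1-\lambda_0=p\,\Gamma(p+1)$ uniformly, and

$$\int_0^\eta y\,a'(y)\,dy=\int_0^\eta(a(\eta)-a(y))\,dy\sim p\,\Gamma(p+1)\,\alpha.$$

Now $a'(y)=py\int_0^\infty(y^2+t^2)^{p/2-1}e^{-t}\,dt$.

If $p>1$, then $a'(y)\sim p\,\Gamma(p-1)\,y$ as $y\to0$. This gives $\eta^3\sim3p(p-1)\alpha$ and $a(\eta)-a(0)\sim\frac p2\Gamma(p-1)\eta^2$.

If $p=1$, then $a'(y)\sim y\ln(1/y)$. This gives $\eta^3\ln(1/\eta)\sim3\alpha$, so $\ln(1/\eta)\sim\frac13\ln(1/\alpha)$. It also gives $a(\eta)-a(0)\sim\frac12\eta^2\ln(1/\eta)$.

In both cases the claim follows from $\lambda-\lambda_0=a(\eta)-a(0)+O(\alpha)$. ∎

For $p>1$, the optimal noise thus spreads across the road over a width of order $\alpha^{1/3}$. This is much more than the width $\alpha$ suggested by the slope of the road.

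### 7.2 Comparison with circular and $K$-norm noises

A circular distribution that satisfies the privacy constraint in one direction satisfies it in all directions. On every connected region, the best circular noise is therefore the planar Laplace noise.

The hull recipe of Section 2, applied to the unit chord directions, gives the density proportional to $e^{-\|v\|_\alpha}$. In each quadrant, its fan has weight $\alpha$ and average loss $\lambda_1$. Its wedge has weight $\sin\alpha\cos\alpha$ and average loss $C(0)$. Its expected loss is therefore

$$\frac{\alpha\lambda_1+\sin\alpha\cos\alpha\,C(0)}{\alpha+\sin\alpha\cos\alpha}\longrightarrow\frac{\lambda_0+\lambda_1}{2}\qquad(\alpha\to0).$$

It is strictly suboptimal for every $0<\alpha<\pi/2$, by the uniqueness in Theorem 4 and because $\eta>0$. The limits of the expected losses as $\alpha\to0$ are as follows.

| Noise | $L(r)=r$ | $L(r)=r^2$ | Ratio to the optimum for $r^p$ |
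|---|---|---|---|
| Planar Laplace | $2/\epsilon$ | $6/\epsilon^2$ | $p+1$ |
| $K$-norm noise of the hull | $3/(2\epsilon)$ | $4/\epsilon^2$ | $1+p/2$ |
| Theorem 4 | $1/\epsilon$ | $2/\epsilon^2$ | $1$ |

The hull noise keeps half of its mass in the costly fan, however small the bend is. Spreading the starting points of the rays enlarges the wedge and makes the share of the fan vanish.

## 8 Conclusion

The optimality of the planar Laplace noise is governed by the chords of the region rather than by its area. We gave exact criteria for it on arbitrary regions, both for one loss and for all increasing losses. For connected regions we found the optimal noise in every case. A junction or a loop already imposes the constraints of the whole plane, whereas a single road of angle below $\pi/2$ admits a strictly better, non-circular noise.

All these statements concern symmetric mechanisms. On a disconnected region, Theorem 1 decides whether the planar Laplace function is optimal but does not identify the optimum when it is not. It also remains open whether such a region can have a loss-independent optimum other than a Laplace noise.

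## References

[1] E. ElSalamouny and S. Gambs. Optimal noise functions for location privacy on continuous regions. *International Journal of Information Security*, 2018. arXiv:1805.09571.

[2] M. Andrés, N. Bordenabe, K. Chatzikokolakis and C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. *CCS*, 2013.

[3] F. Koufogiannis, S. Han and G. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.

[4] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[5] Y. Xiao and L. Xiong. Protecting locations with differential privacy under temporal correlations. *CCS*, 2015.

[6] J. Awan and A. Slavković. Structure and sensitivity in differential privacy: comparing K-norm mechanisms. *Journal of the American Statistical Association*, 2021.

[7] Q. Geng and P. Viswanath. The optimal mechanism in differential privacy: multidimensional setting. arXiv:1312.0655, 2013.

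[8] A. Kulesza, A. T. Suresh and Y. Wang. General staircase mechanisms for optimal differential privacy. *AISTATS*, 2025.

[9] S. Takagi, Y. Cao, Y. Asano and M. Yoshikawa. Geo-graph-indistinguishability: location privacy on road networks based on differential privacy. arXiv:2010.13449, 2020.

[10] N. Bordenabe, K. Chatzikokolakis and C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. *CCS*, 2014.

[11] K. Chatzikokolakis, E. ElSalamouny and C. Palamidessi. Efficient utility improvement for location privacy. *Proceedings on Privacy Enhancing Technologies*, 2017(4):308–328.

[12] N. Fernandes, A. McIver and C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. *LICS*, 2021.

[13] H. Hopf. Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege. *Commentarii Mathematici Helvetici*, 9:303–319, 1936/37.

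[14] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[15] L. C. Evans and W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the American Mathematical Society*, 137, 1999.
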